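# Clark-Congruential Context-Free Languages Are Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every Clark-congruential grammar generates a deterministic context-free language. This answers a question of Kanazawa and Kappé (2018), and the older question of Autebert and Boasson (1992) on pre-NTS grammars. The result follows from an exact characterization. Up to an end marker, a language is deterministic if and only if it has a grammar in which the yields of each nonterminal fall into finitely many classes of words that are interchangeable after every prefix at which the nonterminal is expected. The grammar may be arbitrarily ambiguous. For congruential grammars the automaton is computable. It works in real time whenever each context accepts only finitely many syntactic classes, which includes substitutability relative to any equivalence relation of finite index.

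**Keywords.** Deterministic context-free languages; Congruential grammars; Pre-NTS grammars; Substitutability; Grammatical inference.

## 1 Introduction

Distributional learning builds a grammar out of words that can replace one another. Clark and Eyraud [5] learned the substitutable context-free languages from positive data, and Yoshinaka [17] extended this to the $k,l$-substitutable languages. Kuriyama [11] replaced the parameters $k,l$ by a recognizable equivalence relation $\sim$, and proposed to enlarge the learnable class by bringing $\sim$ closer to equality. All these classes lie in the congruential class of Clark [4], which is learnable with queries. The motivation throughout is natural language, and the grammars that these learners produce are typically very ambiguous. Can the languages be inherently ambiguous, or even nondeterministic?

Boasson and Sénizergues [3] proved that NTS grammars generate deterministic languages. For the larger class of pre-NTS grammars, the question was left open by Autebert and Boasson [2]. Kanazawa and Kappé [9, Section 4] record it as open, and ask it for the still larger class of Clark-congruential grammars. Determinism is also known for context-free groups and inverse graphs [12, 13], where the proofs use the tree-like shape of the graph. The minimal automaton of a congruential language can contain an infinite grid (Section 7).

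We define grammars of *finite index* by a one-sided substitutability condition, and prove the following.

- A language $L$ is deterministic if and only if $L\dashv$ has a grammar of finite index, where $\dashv$ is an end marker (Theorem 11).
- Every Clark-congruential language, and hence every pre-NTS language, is deterministic, and so is its reversal (Corollary 12). The automaton can be computed from the grammar (Theorem 15).
- If each context of a context-free language accepts finitely many syntactic classes, the automaton can be made real-time (Theorem 13). So no relation $\sim$ of finite index, recognizable or not, takes Kuriyama's class beyond the real-time deterministic languages.

Sénizergues [14] characterized the deterministic languages by right congruences presented by controlled rewriting systems. Our condition is instead a property of an ordinary context-free grammar, with no restriction on how its constituents overlap.

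As in [2, 9], we recognize a word by replacing constituents with short equivalent words. The difficulty is that a replacement can create a new constituent that ends *inside* the inserted word. Replacing that one can create another, so the changes travel down the stack, where a pushdown automaton cannot follow. We prevent this by letting the inserted word depend on a finite type of the prefix before it. The idea of keeping a shortest representative for each type comes from the typed grammars of [11, 17].

## 2 Preliminaries

$\Sigma$ is a finite alphabet and $\lambda$ is the empty word. For $L\subseteq\Sigma^*$, the distribution of $x$ is $D_L(x)=\{(u,v)\mid uxv\in L\}$. A context $(u,v)$ *accepts* $x$ if $uxv\in L$. We write $x\equiv_L y$ if $D_L(x)=D_L(y)$, and call the classes of this congruence *syntactic classes*. The quotient of $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. An equivalence relation $\simeq$ is a *right congruence* if $x\simeq y$ implies $xz\simeq yz$. The reversal of $L$ is $L^R$.

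A context-free grammar (CFG) is $G=(V,\Sigma,P,I)$, where $I\subseteq V$ is a set of initial nonterminals. For $\beta\in(V\cup\Sigma)^*$, put $L(\beta)=\{w\in\Sigma^*\mid\beta\Rightarrow^*w\}$, and put $L(G)=\bigcup_{S\in I}L(S)$. The grammar is *reduced* if every nonterminal occurs in a derivation of a word of $L(G)$. It is in Chomsky normal form (CNF) if every rule has the form $A\to BC$ or $A\to a$.

We say that $\beta$ is *expected after* $u\in\Sigma^*$ if $S\Rightarrow^*u\beta v$ for some $S\in I$ and $v\in\Sigma^*$. The set of nonterminals expected after $u$ is $E(u)$. For a reduced grammar, these are the nonterminals predicted by Earley's parser [6].

A language is *deterministic* if a deterministic pushdown automaton (DPDA) accepts it by final state. A DPDA is *real-time* if it has no $\lambda$-moves. We use two standard facts [7, 8], where $\dashv$ is a new letter. If $L$ is deterministic, then some DPDA accepts $L\dashv$ by empty stack. If $L\dashv$ is deterministic, then so is $L$.

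We recall two classes.

**Relation-substitutable languages (Kuriyama, 2014).** Let $\sim$ be an equivalence relation on $\Sigma^*$. A language $L$ is *$\sim$-substitutable* if $x\sim y$ and $D_L(x)\cap D_L(y)\neq\emptyset$ together imply $x\equiv_Ly$. In [11], $\sim$ is recognizable, that is, determined by the images of the words in a finite monoid. The classes of [5, 17] are special cases. Some authors require $x,y\ne\lambda$, which makes no difference to our results.

**Congruential grammars (Clark, 2010).** A CFG $G$ is *Clark-congruential* if each $L(A)$ is contained in one syntactic class of $L(G)$. Every NTS grammar is pre-NTS, and every pre-NTS grammar is Clark-congruential [9].

## 3 Class Definition and Comparison with Clark's Congruential Class

Clark's condition asks that the yields of a nonterminal be interchangeable everywhere. We ask this only after the prefixes at which the nonterminal is expected, and we allow finitely many classes.

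**Definition 1.** Let $L=L(G)$ and $\beta\in(V\cup\Sigma)^*$. For $x,y\in L(\beta)$, write $x\approx_\beta y$ if
$$(ux)^{-1}L=(uy)^{-1}L\quad\text{for every $u$ after which $\beta$ is expected.}$$
The grammar $G$ has *finite index* if $\approx_A$ has finitely many classes for every $A\in V$. It has *index one* if each $\approx_A$ has at most one class.

We also use a condition that does not mention a grammar.

**Definition 2.** A language is *locally finite* if the words accepted by any one context lie in finitely many syntactic classes.

**Claim.** A Clark-congruential grammar has index one. Every reduced grammar of a locally finite language has finite index. If $\sim$ has finitely many classes, then every $\sim$-substitutable language is locally finite.

**Proof.** On $L(A)$, the relation $\equiv_L$ refines $\approx_A$. This gives the first statement. If $S\Rightarrow^*uAv$, then $(u,v)$ accepts all of $L(A)$, which gives the second. For the third, any two $\sim$-equivalent nonempty words accepted by the same context lie in the same syntactic class. ∎

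Unlike Clark's class, ours contains every deterministic language with an end marker.

**Lemma 3.** If $L$ is deterministic, then $L\dashv$ has a grammar of index one.

**Proof.** Let a DPDA accept $L\dashv$ by empty stack, and take its usual triple grammar. The nonterminal $[pXq]$ generates the words that lead from the configuration $(p,X)$ to $(q,\lambda)$. The initial nonterminals are the $[q_0Z_0q]$, where $(q_0,Z_0)$ is the initial configuration.

If $[pXq]$ is expected after $u$, then the automaton reaches some configuration $(p,X\gamma)$ on reading $u$. For every $x\in L([pXq])$, it therefore reaches $(q,\gamma)$ on reading $ux$. The automaton is deterministic and stops when it accepts. So the quotient of $L\dashv$ by $ux$ is the set of words accepted from $(q,\gamma)$, which does not depend on $x$. ∎

For the other direction we need a normal form.

**Lemma 4.** From a CFG $G$ of finite index one can compute a reduced CNF grammar of finite index for $L(G)\setminus\{\lambda\}$. If $G$ has index one, so does the new grammar.

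**Proof.** Let $\beta=X_1\cdots X_n$ be expected after $u$, and let $x_i\approx_{X_i}y_i$ for each $i$. The symbol $X_i$ is expected after $uy_1\cdots y_{i-1}$. Replacing $x_i$ by $y_i$ from left to right therefore gives $x_1\cdots x_n\approx_\beta y_1\cdots y_n$. So the number of classes of $\approx_\beta$ is at most the product of the numbers of classes of the $\approx_{X_i}$.

Apply the standard conversion: introduce nonterminals for letters and for suffixes of right-hand sides, and then remove $\lambda$-rules, unit rules and useless symbols. Each resulting nonterminal stands for a string $\beta$ of old symbols. It generates $L(\beta)\setminus\{\lambda\}$, and it is expected after $u$ only if $\beta$ was. Finally, removing $\lambda$ from a language changes no quotient by a nonempty word. ∎

## 4 Lemma of Typing Prefixes with a Finite Set

In this section $G$ is any reduced CNF grammar and $\tau\ge1$ is any integer. No substitutability is assumed.

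In a word $ucv$, the displayed occurrence of $c$ is a *phrase* if $c\in L(A)$ for some $A\in E(u)$. This does not depend on $v$. A phrase of length at least two splits into two phrases by a rule $A\to BC$. A phrase is *long* if its length exceeds $\tau$.

For $s\in\Sigma^*$, define
$$U(s)=\{x\mid\text{no long phrase of $sx$ contains both a letter of $s$ and a letter of $x$}\},$$
$$\partial U(s)=\{x\notin U(s)\mid\text{every proper prefix of $x$ is in }U(s)\}.$$
The set $U(s)$ contains $\lambda$ and is closed under prefixes. A word outside $U(s)$ has a prefix in $\partial U(s)$. Also $U(\lambda)=\Sigma^*$. We have
$$x\in U(s)\ \text{ and }\ y\in U(sx)\quad\Longrightarrow\quad xy\in U(s).\tag{1}$$
Indeed, a long phrase that starts in $s$ cannot end in $x$ by the first assumption, and cannot end in $y$ by the second.

Let $F(s,z)$ be the set of nonterminals $C$ for which there are a rule $A\to BC$ and a factorization $s=s_1s_2$ with
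$$s_2\neq\lambda,\qquad A\in E(s_1),\qquad s_2z\in L(B).$$
Then $F(s,z)\subseteq E(sz)$. Here $s_2z$ is a phrase, and it is not long if $z$ is a nonempty word of $U(s)$. Hence
$$z\in U(s)\ \text{ and }\ F(s,z)\neq\emptyset\quad\Longrightarrow\quad|z|<\tau.\tag{2}$$

**Lemma 5.**

1. Suppose that $|x|>\tau$ and that every proper prefix of $x$ is in $U(s)$. Then $x\notin U(s)$ if and only if $x=zc$ with $|z|<\tau$ and $c\in L(C)$ for some $C\in F(s,z)$.
2. Suppose that $x\in U(s)$. Then $A\in E(sx)$ if and only if $x=zx'$ with $|z|<\tau$ and $D\Rightarrow^*x'Av$ for some $D\in E(sz)$ and $v\in\Sigma^*$.

**Proof.** 1. Given such a factorization, $s_2zc$ is a long phrase that meets both $s$ and $x$.

Conversely, take a shortest long phrase that meets both $s$ and $x$. It ends at the last letter of $x$, because the proper prefixes of $x$ are in $U(s)$. Split it as $bc$ by a rule $A\to BC$. If $c$ met $s$, it would contain all of $x$, and so would be a shorter long phrase meeting both. Thus $x=zc$ and $b=s_2z$ with $s_2\ne\lambda$. So $C\in F(s,z)$, and $|z|<\tau$ by (2).

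2. The "if" part is immediate. For the converse, take a derivation tree of $S\Rightarrow^*sxAv'$. If $s=\lambda$, take $D=S$ and $z=\lambda$. Otherwise follow the path from the root to the leaf $A$, and let $D$ be the first node that covers no letter of $s$. Its parent covers a letter of $s$. So $D$ is a right child, and its sibling yields $s_2z$ for a nonempty suffix $s_2$ of $s$ and a prefix $z$ of $x$. Hence $D\in F(s,z)\subseteq E(sz)$, and $|z|<\tau$ by (2). The subtree at $D$ gives the required derivation. ∎

**Definition 6.** The *type* $\theta(s)$ of a word $s$ is the function
$$z\mapsto\bigl(E(sz),F(s,z)\bigr)\quad\text{with domain }\{z\in U(s)\mid|z|\le\tau\}.$$

There are finitely many types.

**Lemma 7.** If $\theta(s)=\theta(s')$, then $U(s)=U(s')$. Moreover, for every $x$ in this set, $E(sx)=E(s'x)$ and $\theta(sx)=\theta(s'x)$.

**Proof.** The sets $U(s)$ and $U(s')$ contain the same words of length at most $\tau$. They contain the same longer words by Lemma 5.1 and induction on length. For $x\in U(s)$, Lemma 5.2 gives $E(sx)=E(s'x)$. We also have $F(s,x)=F(s',x)$, since by (2) both sets are empty unless $|x|<\tau$.

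Now fix $x\in U(s)$. By (1) and the definition of $U$, a word $y$ belongs to $U(sx)$ exactly when both of the following hold:

- $xy\in U(s)$;
- no long phrase of $sxy$ that lies inside $xy$ meets both $x$ and $y$.

The phrases inside $xy$ are determined by the sets $E(sp)$ for the prefixes $p$ of $xy$. When $xy\in U(s)$, these sets are the same for $s$ and $s'$. Hence $U(sx)=U(s'x)$.

For $y$ in this set, we have $xy\in U(s)$, so $E(sxy)=E(s'xy)$. Also
$$F(sx,y)=F(s,xy)\ \cup\ \{C\mid A\to BC\in P,\ x=x_1x_2,\ x_2\ne\lambda,\ A\in E(sx_1),\ x_2y\in L(B)\}.$$
The right side is unchanged when $s$ is replaced by $s'$. Thus $\theta(sx)=\theta(s'x)$. ∎

For $\theta=\theta(s)$ we may therefore write $U_\theta$ and $\partial U_\theta$. For $x\in U_\theta$ we write $E_\theta(x)=E(sx)$ and $\theta\cdot x=\theta(sx)$.

## 5 Recognition Algorithm

We now construct the DPDA. We isolate the assumptions, because Section 6 uses the construction twice more.

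**Recognition Premise.** $G$ is a reduced CNF grammar for $L$, and $\tau\geq1$. For every type $\theta$ there is a right congruence $\simeq_\theta$ on $\Sigma^*$ with two properties.

- **(a)** If $x\in U_\theta$, $A\in E_\theta(x)$ and $c\in L(A)$, then $xc\simeq_\theta xd$ for some word $d$ with $1\le|d|\le\tau$.
- **(b)** If $x\simeq_\theta y$, then $(sx)^{-1}L=(sy)^{-1}L$ for every $s$ of type $\theta$.

**Remark 8.** The premise holds for every reduced CNF grammar of finite index. Choose $\tau$ so that every class of every $\approx_A$ contains a word of length at most $\tau$. Define $x\simeq_\theta y$ by the conclusion of (b); this is a right congruence. For (a), take $d\approx_Ac$ with $|d|\le\tau$. By Lemma 7, $A$ is expected after $sx$ for *every* $s$ of type $\theta$, so $xc\simeq_\theta xd$.

Assume the premise. Lemma 5.1 and (a) give
$$x\in\partial U_\theta\quad\Longrightarrow\quad x\simeq_\theta g\ \text{ for some $g$ with }|g|\le2\tau.\tag{3}$$
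Indeed, either $|x|\le\tau$, or $x=zc\simeq_\theta zd$ with $|z|<\tau$ and $|d|\le\tau$.

Fix any integer $m\ge3\tau$. Call a word, or its $\simeq_\theta$-class, *$\theta$-small* if the class contains a word of length at most $m$. There are finitely many types, and each has finitely many small classes. So there is an integer $r>\tau$ such that, for every $\theta$:

- each $\theta$-small class that meets $U_\theta\setminus\{\lambda\}$ contains a word of $U_\theta\setminus\{\lambda\}$ of length less than $r$;
- each $\theta$-small class that meets $\partial U_\theta$ contains a word of $\partial U_\theta$ of length less than $r$.

Note that the types were fixed before $m$ and $r$.

The next lemma is the main step. If we shorten a word as far as possible *without leaving $U_\theta$*, long phrases may remain in it, but all of them end within its first $r$ letters.

**Lemma 9.** Let $x$ be a shortest word among the nonempty words of $U_\theta$ in some $\simeq_\theta$-class.

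1. No prefix of $x$ of length at least $r$ is $\theta$-small.
2. If $x=by$ and $|b|=r$, then $y\in U_{\theta\cdot b}$.

**Proof.** 1. Write $x=pq$, where $p$ is the longest $\theta$-small prefix of $x$, and suppose that $|p|\ge r$. Choose a nonempty $p'\in U_\theta$ with $p'\simeq_\theta p$ and $|p'|<r$. The word $p'q$ is equivalent to $x$ and shorter, so it is not in $U_\theta$. Thus it has a prefix in $\partial U_\theta$. Since $p'\in U_\theta$, this prefix is $p'q'$ for a nonempty prefix $q'$ of $q$. By (3) it is small. Hence $pq'\simeq_\theta p'q'$ is small, contrary to the choice of $p$.

2. Take $s$ of type $\theta$, and suppose that a long phrase of $sby$ meets both $sb$ and $y$. Since $x\in U(s)$, this phrase lies inside $x$. So
$$x=x_1cx_2,\qquad|c|>\tau,\qquad|x_1c|>r,\qquad c\in L(A),\qquad A\in E_\theta(x_1).$$
By (a), $x_1c\simeq_\theta x_1d$ with $1\le|d|\le\tau$. The word $x_1dx_2$ is nonempty, equivalent to $x$ and shorter. It therefore has a prefix $p\in\partial U_\theta$, and $p$ is longer than $x_1$ because $x_1\in U_\theta$. There are two cases.

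- If $p$ ends within $d$, then $x_1d=pz$ with $|z|<\tau$. By (3), $x_1c$ is equivalent to a word of length at most $3\tau$.
- Otherwise $p=x_1dq$ for a prefix $q$ of $x_2$. Then $x_1cq\simeq_\theta p$, which is small by (3).

In both cases $x$ has a small prefix longer than $r$, contrary to part 1. ∎

The automaton needs only a finite table of replacements. A *table of width $r>\tau$* consists of a set $\Theta$ of types and a map $\rho_\theta$ for each $\theta\in\Theta$. The set $\Theta$ contains $\theta(\lambda)$, and contains $\theta\cdot b$ whenever $\theta\in\Theta$, $b\in U_\theta$ and $|b|=r$. The map $\rho_\theta$ is defined on the words $x\in U_\theta\cup\partial U_\theta$ with $1\le|x|\le2r$, and satisfies:

- **(T1)** $\rho_\theta(x)\simeq_\theta x$.
- **(T2)** If $x\in\partial U_\theta$, then $\rho_\theta(x)\in\partial U_\theta$ and $|\rho_\theta(x)|\le r$.
- **(T3)** If $x\in U_\theta$, then $\rho_\theta(x)\in U_\theta$ and $1\le|\rho_\theta(x)|\le2r$. If moreover $\rho_\theta(x)=by$ with $|b|=r$, then $y\in U_{\theta\cdot b}$.

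**Lemma 10.** Under the recognition premise, a table exists.

**Proof.** Take all types and the integer $r$ chosen above. For $x\in\partial U_\theta$, let $\rho_\theta(x)$ be a shortest equivalent word in $\partial U_\theta$. Then (T2) follows from (3) and the choice of $r$. For $x\in U_\theta$, let $\rho_\theta(x)$ be a shortest equivalent nonempty word in $U_\theta$. Then (T3) follows from Lemma 9.2. ∎

Given a table, the algorithm keeps a type $\theta$, a buffer $x$, and a stack of pairs.

**Data:** A word $a_1\cdots a_N$
**Result:** Whether the word belongs to $L$

```
θ := θ(λ);  x := λ;  the stack is empty
For i = 1, …, N do
    x := x a_i
    While x ∈ ∂U_θ do
        y := ρ_θ(x)
        pop a pair (θ', b)
        θ := θ';  x := b y
    End While
    x := ρ_θ(x)
    If |x| > r then
        write x = b y with |b| = r
        push (θ, b)
        θ := θ·b;  x := y
    End If
End For
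accept iff the stack is empty and x ∈ L
```

**Claim.** For any table, the algorithm can be executed by a DPDA, and it accepts exactly $L$.

**Proof.** Let $u$ be the input read so far. Let the stack be $(\theta_0,b_1),\dots,(\theta_{n-1},b_n)$ from the bottom, and put $s_j=b_1\cdots b_j$. Call one iteration of the For loop a *round*. We verify three invariants.

1. For $j<n$ we have $\theta_j=\theta(s_j)$, $b_{j+1}\in U_{\theta_j}$ and $|b_{j+1}|=r$. Also $\theta=\theta(s_n)$.
2. $(s_nx)^{-1}L=u^{-1}L$.
3. At each test of the While loop, $x\in U_\theta\cup\partial U_\theta$ and $1\le|x|\le2r$. At the end of each round, $x\in U_\theta$ and $1\le|x|\le r$.

Invariant 1 is preserved by pops, and by pushes because a pushed word $b$ is a prefix of a word of $U_\theta$.

Invariant 2 is preserved when a letter is read. Moving a block between the buffer and the stack does not change $s_nx$. Applying $\rho_\theta$ does not change the quotient, by (T1) and (b).

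For invariant 3, a round starts with $x\in U_\theta$ and $|x|\le r$. So $xa_i\in U_\theta\cup\partial U_\theta$. If the While loop is entered, the stack is nonempty, because $\partial U(\lambda)=\emptyset$. We have $\theta=\theta'\cdot b$. By (T2), $|by|\le2r$ and every proper prefix of $y$ is in $U_\theta$. By (1), every proper prefix of $by$ is then in $U_{\theta'}$. So the invariant holds at the next test. The loop terminates because each iteration pops. The statement about the end of the round follows from (T3).

By invariant 2, the input is in $L$ if and only if $s_nx\in L$. Suppose that $n\ge1$ at the end. Then $s_n$ and $x$ are nonempty and $|s_nx|>\tau$. If $s_nx$ were in $L$, the whole word would be a long phrase meeting both $s_n$ and $x$, contrary to $x\in U(s_n)$. Hence the input is in $L$ if and only if $n=0$ and $x\in L$.

The pair $(\theta,x)$ and the stack entries range over finite sets. Add to the state a bit that says whether the stack is empty, and save this bit with each pushed entry. This gives a DPDA that performs the While loop by $\lambda$-moves and determines acceptance from its state at the end of each round. ∎

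This automaton never returns to its initial state. Making that state final adds exactly $\lambda$ to its language.

**Theorem 11.** Every grammar of finite index generates a deterministic language. Moreover, the following are equivalent for any language $L$:

1. $L$ is deterministic context-free.
2. $L\dashv$ has a grammar of index one.
3. $L\dashv$ has a grammar of finite index.

**Proof.** The first statement follows from Lemma 4, Remark 8, Lemma 10 and the last claim, adding $\lambda$ if necessary. Lemma 3 shows that 1 implies 2, and 2 trivially implies 3. If 3 holds, then $L\dashv$ is deterministic by the first statement, and hence so is $L$. ∎

**Corollary 12.** Suppose that the yields of each nonterminal of $G$ lie in finitely many syntactic classes of $L=L(G)$. Then $L$ and $L^R$ are deterministic. In particular, this holds for every Clark-congruential grammar and every pre-NTS grammar.

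**Proof.** The grammar has finite index, since $\equiv_L$ refines each $\approx_A$. Reversing all right-hand sides gives a grammar for $L^R$ that satisfies the same hypothesis. ∎

Deterministic languages are unambiguous and closed under complement [7], and they have LR(1) grammars [10]. So every Clark-congruential language has an LR(1) grammar and a context-free complement, and none is inherently ambiguous.

## 6 Real Time and Effective Construction

A round of the algorithm may pop many blocks. We first show that, for locally finite languages, a suitable choice of $m$ prevents this.

**Theorem 13.** If $L$ is context-free and locally finite, then $L$ and $L^R$ are accepted by real-time DPDAs. In particular, this holds for every $\sim$-substitutable context-free language, where $\sim$ is any equivalence relation of finite index.

**Proof.** Local finiteness is preserved by reversal, so it suffices to treat $L$. Removing $\lambda$ from $L$ changes the distribution of no nonempty word, so we may assume that $\lambda\notin L$.

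Take a reduced CNF grammar for $L$. Each $L(A)$ meets finitely many syntactic classes. Choose $\tau$ so that each of these classes contains a nonempty word of length at most $\tau$. The recognition premise then holds with $\equiv_L$ as every $\simeq_\theta$.

For each word $g'$ with $|g'|\le2\tau$ and $D_L(g')\ne\emptyset$, fix a context $(u_{g'},v_{g'})\in D_L(g')$. Consider the finitely many contexts
$$(u_{g'},\,g\,v_{g'}),\qquad|g|\le2\tau.\tag{4}$$
The words that they accept lie in finitely many syntactic classes. Choose $m\ge3\tau$ so that all these classes are small. Then choose $r$ as in Section 5, and take the table from the proof of Lemma 10. By Lemma 9.1, no pushed block is small.

Suppose that the While loop runs twice in one round. In its first iteration we have $y\in\partial U_\theta$, and the popped pair $(\theta',b)$ satisfies $by\in\partial U_{\theta'}$. By (3),
$$y\equiv_Lg,\qquad by\equiv_Lg',\qquad|g|,|g'|\le2\tau.$$
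A word of $\partial U_{\theta'}$ is a suffix of a phrase, and hence a factor of a word of $L$. So $D_L(g')\ne\emptyset$. Since $bg\equiv_Lg'$, one of the contexts (4) accepts $b$. Thus $b$ is small, a contradiction.

Each round therefore makes at most one pop and one push. Its effect depends only on the state, the input letter and the top stack entry, so it can be performed as a single move. ∎

**Corollary 14.** For each recognizable $\sim$, the $\sim$-substitutable context-free languages can be identified in the limit from positive data with real-time DPDAs as hypotheses.

**Proof.** The learner of [11] outputs grammars $G_1,G_2,\dots$ that stabilize on a correct grammar. Fix an effective enumeration of the real-time DPDAs. At step $n$, output the first one that agrees with $G_n$ on all words of length at most $n$. Such an automaton exists because finite languages are regular. By Theorem 13 the enumeration contains a correct automaton, and each automaton before the first correct one is eventually discarded for good. ∎

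We claim no polynomial bound for this learner, or for the size of the automata.

The integer $r$ was obtained from a finiteness argument. For grammars of index one, a suitable value can be found by search.

**Theorem 15.** There is an algorithm that, given a grammar of index one, outputs an equivalent DPDA. In particular, it applies to all Clark-congruential and pre-NTS grammars.

**Proof.** Decide whether the grammar generates $\lambda$, and apply Lemma 4. Compute a shortest word $\omega(A)$ of each $L(A)$, and let $\tau\ge1$ bound the lengths of these words.

Whether $A\in E(u)$ is decidable, since it asks whether the context-free set of sentential forms meets $uA\Sigma^*$. So $\theta(s)$ is computable from $s$, and membership in $U(s)$ and $\partial U(s)$ is decidable. We represent each type together with one word of that type.

Let $\simeq_\theta$ be the least right congruence containing the pairs
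$$(xc,\ x\,\omega(A))\qquad\text{with }x\in U_\theta,\ A\in E_\theta(x),\ c\in L(A).$$
It satisfies (a). Since the grammar has index one, it is contained in the relation of Remark 8, so it satisfies (b). It is recursively enumerable, uniformly in $\theta$.

For each $r>\tau$, compute the least set $\Theta$ with the closure property required of a table. There are finitely many candidates for the maps $\rho_\theta$ with $\theta\in\Theta$. Conditions (T2) and (T3) are decidable, and (T1) is semidecidable. Test all candidates for all $r$ in parallel. Some test succeeds, because the table of Lemma 10 restricts to a table on the least $\Theta$. By the claim in Section 5, any table gives a correct DPDA. Finally, add $\lambda$ if necessary. ∎

**Corollary 16.** Given a grammar of index one, it is decidable whether its language is regular. It is also decidable whether its language equals that of a given DPDA, or of another grammar of index one.

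**Proof.** Regularity [16] and equivalence [15] are decidable for DPDAs. ∎

The special case of equivalence between two Clark-congruential grammars is the main theorem of [9].

## 7 Examples Separating the Classes

The first example shows that the $\lambda$-moves in Corollary 12 cannot be removed.

**Claim.** There is a Clark-congruential language that is not locally finite and is accepted by no real-time DPDA.

**Proof.** Take the rules $A\to aAa\mid bA\mid c$ and $B\to bBb\mid aB\mid d$, with both nonterminals initial. Writing $|w|_a$ for the number of occurrences of $a$ in $w$, the language is
$$L=\{wca^{|w|_a}\mid w\in\{a,b\}^*\}\ \cup\ \{wdb^{|w|_b}\mid w\in\{a,b\}^*\}.$$
Every word of $L(A)$ has the distribution $\{(u,a^{|u|_a})\mid u\in\{a,b\}^*\}$, and symmetrically for $L(B)$. So the grammar is Clark-congruential.

The quotients by words $w\in\{a,b\}^*$ correspond bijectively to the pairs $(|w|_a,|w|_b)$, so they form an infinite grid in the minimal automaton. In particular, the words $b^n$ lie in distinct syntactic classes, although the context $(\lambda,c)$ accepts them all.

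Intersecting $L$ with a regular language gives $\{a^nb^pca^n\mid n,p\ge1\}\cup\{a^nb^pdb^p\mid n,p\ge1\}$. This is a standard example of a language accepted by no real-time DPDA [1]. Intersection with a regular language preserves real-time acceptance, so no real-time DPDA accepts $L$. ∎

The next language is the counterexample used in [11, 17]. It shows that Theorem 13 covers more than the relation-substitutable languages.

**Claim.** The language of $S\to aSS\mid b$ is locally finite, but is not $\sim$-substitutable for any $\sim$ of finite index.

**Proof.** Give $a$ the weight $1$ and $b$ the weight $-1$. The language consists of the words of weight $-1$ whose proper prefixes have nonnegative weight. The syntactic class of a nonempty word is determined by its weight and the least weight of a proper prefix. A context $(u,v)$ fixes the first number, and confines the second to the interval from $-|u|$ to $0$. So the language is locally finite.

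The context $(a^N,b^{N+1})$ accepts $b^na^n$ exactly when $n\le N$. Any two of the words $b^na^n$ therefore share a context and have different distributions. So $\sim$ would have to separate all of them. ∎

Finally, [11] obtains recognizable relations by counting letters up to a bound. If the bound is removed, the conclusion of Theorem 13 fails.

**Claim.** Let $x\sim y$ mean that every letter occurs equally often in $x$ and $y$. There is an inherently ambiguous $\sim$-substitutable context-free language.

**Proof.** The language $\{a^ib^jc^k\mid i=j\text{ or }j=k\}$ is a classical inherently ambiguous language. Its factors lie in $a^*b^*c^*$, where $\sim$-equivalent words are equal. ∎

## References

1. Autebert, J.-M., Berstel, J., Boasson, L.: Context-free languages and pushdown automata. In: Handbook of Formal Languages, vol. 1, 111–174. Springer (1997)
2. Autebert, J.-M., Boasson, L.: The equivalence of pre-NTS grammars is decidable. Mathematical Systems Theory 25, 61–74 (1992)
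3. Boasson, L., Sénizergues, G.: NTS languages are deterministic and congruential. Journal of Computer and System Sciences 31, 332–342 (1985)
4. Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. ICGI 2010, Lecture Notes in Computer Science 6339, 24–37 (2010)
5. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)
6. Earley, J.: An efficient context-free parsing algorithm. Communications of the ACM 13, 94–102 (1970)
7. Ginsburg, S., Greibach, S.: Deterministic context free languages. Information and Control 9, 620–648 (1966)
8. Harrison, M.A., Havel, I.M.: Strict deterministic grammars. Journal of Computer and System Sciences 7, 237–277 (1973)
9. Kanazawa, M., Kappé, T.: Decision problems for Clark-congruential languages. ICGI 2018; arXiv:1805.04402 (2018)
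10. Knuth, D.E.: On the translation of languages from left to right. Information and Control 8, 607–639 (1965)
11. Kuriyama, T.: Learning algorithm for relation-substitutable context-free languages. arXiv:1409.6247 (2014). Later revised as: Distributional learning of context-free languages under fixed finite-semigroup typing
12. Muller, D.E., Schupp, P.E.: The theory of ends, pushdown automata, and second-order logic. Theoretical Computer Science 37, 51–75 (1985)
13. Rodaro, E.: Generalizations of the Muller–Schupp theorem and tree-like inverse graphs. arXiv:2302.06664 (2023)
14. Sénizergues, G.: A characterisation of deterministic context-free languages by means of right-congruences. Theoretical Computer Science 70, 213–232 (1990)
15. Sénizergues, G.: L(A) = L(B)? Decidability results from complete formal systems. Theoretical Computer Science 251, 1–166 (2001)
16. Stearns, R.E.: A regularity test for pushdown machines. Information and Control 11, 323–340 (1967)
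17. Yoshinaka, R.: Identification in the limit of $k,l$-substitutable context-free languages. ICGI 2008, Lecture Notes in Computer Science 5278, 266–279 (2008)
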